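\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\heading}[1]{\par\vspace{6mm}\refstepcounter{section}%
{\bfseries\thesection. #1.}\ }
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\cZ{\mathcal{Z}_H}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\bft{{\bf t}}
\def\bfY{{\bf Y}}
\def\bfV{{\bf V}}
\def\bfz{{\bf z}}
\def\vare{\varepsilon}
\def\La{\Lambda}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\bf EXACT RECOVERY OF DRIFT AND VARIANCE FROM FINITELY MANY\\
OBSERVATIONS UNDER GENERIC SELF-SIMILAR NOISE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
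We consider $Y_t=\mu t+\sigma Z_t$ at $N$ equally spaced instants. The
noise $Z$ has a known law, is $H$-self-similar, and has stationary
increments, finite moments and the covariance of fractional Brownian
motion. If $N>2+2/H$, then for a Baire generic such noise the observations
determine $\mu$, $\sigma$ and the whole path almost surely. Moreover, data
rounded to precision $\vare$ give the parameters with error
$\vare^{1-o(1)}$ in probability, along a sequence $\vare\to0$. These
noises can be taken mixing and arbitrarily close in law to fractional
Brownian motion. If $N<2+2/H$, this accuracy from rounded data is
impossible for every noise in a neighborhood of fractional Brownian motion.
\end{abstract}

{\renewcommand{\thefootnote}{}\footnotetext{{\sl AMS subject
classifications:} Primary 60G18; secondary 62M09, 37A50.\newline
{\sl Keywords and phrases:} Self-similar process, discrete observation,
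exact recovery, minimax lower bound, Baire category, entropy.}}

\heading{Introduction}
Fractional Brownian motion $B^H$ is usually chosen as a model because it
is self-similar, has stationary increments and has a particular
covariance. Many other processes share these three properties. We ask how
far the properties alone limit the estimation of $\mu\in\RR$ and
$\sigma>0$ in the model
\begin{equation}\label{model}
Y_t=\mu t+\sigma Z_t ,
\end{equation}
observed at $t=h,2h,\dots,Nh$. Here $H\in(0,1)$ and $(Z_t,\,t\in\RR)$ is a
continuous process of known law such that
\begin{equation}\label{class}
\begin{gathered}
(Z_{ct})\overset{d}{=}(c^HZ_t)\quad(c>0),\qquad
(Z_{s+t}-Z_s)\overset{d}{=}(Z_t)\quad(s\in\RR),\\
\EE Z_1^2=1,\qquad \EE|Z_1|^p<\infty\quad(p\ge1).
\end{gathered}
\end{equation}
These conditions force $\EE Z_t=0$ and
$\EE Z_tZ_s=\frac12(|t|^{2H}+|s|^{2H}-|t-s|^{2H})$.

For $Z=B^H$, Hu, Xiao and Zhang \cite{hxz} proved that the maximum
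likelihood estimators of $\mu$ and $\sigma^2$ are strongly consistent and
asymptotically normal, and that the first has variance $O(N^{2H-2})$. That
estimator is linear, so it has the same variance under every noise
satisfying \eqref{class}. In the Gaussian case no unbiased estimator does
better.

We show that for most noises, in the sense of Baire category, the error
can be reduced to zero with a fixed sample. As soon as
\[
N>2+\frac2H ,
\]
the observations determine $\mu$, $\sigma$ and even the entire past and
future of $Z$. Such noises can have mixing increments and be as close in
law to $B^H$ as we wish, and $N$ does not grow as they approach $B^H$. The
recovery also survives rounding: along a sequence of precisions, it loses
a vanishing fraction of the digits supplied. We then prove that $2+2/H$ is
the threshold for this last property, which fails throughout a
neighborhood of $B^H$ when $N<2+2/H$.

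The threshold has a simple meaning. A sampling grid is placed on a path by
two numbers, its origin and its step. Moving them by $\vare^{1/H}$ changes
the observations by about $\vare$. Thus the noise occupies $2/H$ of the
$N$ dimensions of the data, and the parameters need two more.

Drift estimation has been studied for other Gaussian noises (see
\cite{mrs}), for random walk approximations of the Rosenblatt process
\cite{btt} and for Hermite driven Vasicek models \cite{nt}. For best
linear estimators see \cite{adenstedt}, \cite{ginovyan}. The errors in
those works vanish only as the amount of data grows. The closest earlier
examples known to us are Kamae's self-similar processes with stationary
increments and zero entropy \cite{kamae}. We know of no earlier result on
recovery from finitely many observations in the class \eqref{class}.

Several of our tools are borrowed. Random Weierstrass series were used to
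approximate $B^H$ in \cite{pt}. The category argument is modeled on
\cite{parthasarathy}. Recovering a low dimensional random object from
generic measurements is the theme of probabilistic embedding theorems
\cite{bgs} and of analog compression \cite{wv}. Here the measurements are
prescribed, and we may only perturb the noise within \eqref{class}; we do
so by Shannon's random coding method. The lower bound combines the local
entropy averages of Hochman and Shmerkin \cite{hs} with the van der Corput
proof of Furstenberg's theorem on weakly mixing systems
\cite{furstenberg}.

We now fix notation. By self-similarity we take $h=1$, so that
\[
\bfY=\mu\bft+\sigma\bfV,\qquad \bft=(1,\dots,N)',\qquad
\bfV=(Z_1,\dots,Z_N)'.
\]
Write $[y]_\vare=\vare\lfloor y/\vare\rfloor$, coordinatewise. With
$\theta=(\mu,\sigma)$ and $\Theta=[0,1]\times[1,2]$, put
\begin{equation}\label{risk}
R_N(Z,\vare,\beta)=\inf_T\ \sup_{\theta\in\Theta}\
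P_\theta\big(|T([\bfY]_\vare)-\theta|>\vare^\beta\big),
\end{equation}
where $T$ ranges over all estimators.

Let $\cC$ be the space of continuous functions on $\RR$ vanishing at $0$,
with locally uniform convergence, and let $S_tz=z_{t+\cdot}-z_t$. We call
$Z$ ergodic or mixing if the flow $(S_t)$ is so under its law. Let $\cZ$
be the set of laws on $\cC$ satisfying \eqref{class}; we identify a
process with its law. Convergence in $\cZ$ means weak convergence together
with convergence of $\EE|Z_1|^p$ for each integer $p\ge1$. The invariance
conditions are closed, the moments are lower semicontinuous, and the graph
of a lower semicontinuous function is a $G_\delta$. Hence $\cZ$ is a
Polish space.

Section 2 provides two dense subsets of $\cZ$. Section 3 proves the
recovery theorem and Section 4 the lower bound. Section 5 lists some values
of the threshold and the questions left open.

\heading{Approximation}
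We shall use the following consequence of Kolmogorov's tightness
criterion. Let $Z\in\cZ$, and let $Z^i$ be $H$-self-similar with
stationary increments. If $Z^i_t\to Z_t$ in every $L^p$ for each $t$, then
$Z^i/\|Z^i_1\|_2\to Z$ in $\cZ$.

Let $\lambda\ge2$ be an integer. Let $(U_n)_{n\in\ZZ}$ be the stationary
sequence of uniform variables on $\RR/\ZZ$ with $U_{n+1}=\lambda U_n$. Let
$\log_\lambda r$ be uniform on an interval of length one, and let $\phi$
be a random Lipschitz function of period one. We take $(U_n)$, $r$ and
$\phi$ independent and define the \emph{Weierstrass process}
\begin{equation}\label{weier}
W[\lambda,\phi]_t=r^{-H}\sum_{n\in\ZZ}\lambda^{-nH}
\big(\phi(U_n+\lambda^nrt)-\phi(U_n)\big).
\end{equation}
Summing two geometric series gives
\begin{equation}\label{holder}
\sum_{n\in\ZZ}\lambda^{-nH}
\min\big(2\|\phi\|_\infty,\ \Lip(\phi)\lambda^n|t|\big)
\le C_H\|\phi\|_\infty^{1-H}\Lip(\phi)^H|t|^H ,
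\end{equation}
with $C_H$ independent of $\lambda$. So \eqref{weier} converges and is
$H$-H\"older. Its increments are stationary because, given $r$, the
sequence $(U_n+\lambda^nrs)$ has the law of $(U_n)$. Replacing $r$ by
$\lambda r$ only shifts the index of $(U_n)$. The law of \eqref{weier}
therefore does not depend on the interval chosen for $\log_\lambda r$, and
this gives self-similarity.

\begin{lemma}\label{dense}
Each of the following sets is dense in $\cZ$:

{\rm(a)} the nonzero Weierstrass processes in which $\phi$ takes finitely
many values, normalized to have variance one at $t=1$;

{\rm(b)} the mixing processes.
\end{lemma}

\begin{proof}
Fix $Z\in\cZ$ and a smooth even probability density $\rho$ of compact
support. For $b\in\RR$ and $s>0$ put
\begin{gather*}
F(b,s)=s^{-H}\int\rho'(u)Z_{b+su}\,du,\qquad \psi(v)=-2v\rho(v),\\
K_t(b,s)=s^{H-2}\big(\psi((t-b)/s)-\psi(-b/s)\big).
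\end{gather*}
The field $F$ has all moments, and its law is invariant under the affine
maps $(b,s)\mapsto(cb+d,cs)$, $c>0$. Since
$\int|K_t(b,s)|\,db\le Cs^{H-2}\min(s,|t|)$, the kernel $K_t$ is
integrable. We claim that
\begin{equation}\label{calderon}
Z_t=\int_0^\infty\!\!\int_\RR K_t(b,s)F(b,s)\,db\,ds ,
\end{equation}
which is a form of Calder\'on's formula. Indeed, let
$z(t,s)=\iint\rho(u)\rho(v)Z_{t+s(u-v)}\,du\,dv$. The symmetry
$(u,v)\mapsto(-v,-u)$ and an integration by parts give
\[
\partial_sz(t,s)=-s^{H-2}\int\psi((t-b)/s)F(b,s)\,db ,
\]
first for smooth paths and then by approximation. Also $z(t,s)-z(0,s)$
tends to $Z_t$ as $s\to0$ and is $O(s^{H-1})$ in $L^2$ as $s\to\infty$.
This proves \eqref{calderon}.

Suppose that fields $F_\lambda$ have the one-point distribution of $F$,
and can be coupled with $F$ so that
\begin{equation}\label{couple}
P\big(F_\lambda(b,s)=F(b,s)\big)\to1\quad(\lambda\to\infty)
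\qquad\hbox{for each }(b,s).
\end{equation}
Then $\|F_\lambda(b,s)-F(b,s)\|_p\to0$ boundedly, and Minkowski's
inequality gives $\|\iint K_tF_\lambda-Z_t\|_p\to0$ for every $p$. We
construct $F_\lambda$ in two ways, by cutting the half plane into tiles
and placing an affine image of a copy of $F$ on each. The copy used at
$(0,1)$, extended to the half plane, provides the coupling. For
\eqref{couple} it then suffices that $(b,s)$ and $(0,1)$ use the same tile
with probability tending to one.

(a) Let $F'$ be a copy of $F$ independent of $(U_n)$ and $r$. Writing
$\{\cdot\}$ for the fractional part, set
\[
F_\lambda(b,s)=F'(\{U_n+\lambda^nrb\},\lambda^nrs)
\qquad\hbox{if }\lambda^{-1}<\lambda^nrs\le1 .
\]
The tile containing $(0,1)$ is $[d,d+c)\times(c/\lambda,c]$, where
$\log_\lambda c$ and $-d/c$ are uniform on $[0,1]$. So \eqref{couple}
holds. A change of variables shows that
$\iint K_tF_\lambda=W[\lambda,\phi]_t$, with
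\[
\phi(y)=\int_{1/\lambda}^1\int_\RR s^{H-2}\psi((y-b)/s)F'(\{b\},s)\,db\,ds .
\]
This is a random element of the separable space $C^1(\RR/\ZZ)$ whose norm
has all moments. We approximate it by finitely valued random elements and
apply \eqref{holder}.

(b) We use Matheron's dead leaves model. Take a Poisson process of points
$(d,c,v)\in\RR\times(0,\infty)^2$ with intensity $c^{-2}$, each marked
with an independent copy $F'$ of $F$. Its tile is
$[d,d+c)\times(c/\lambda,c]$. Among the tiles covering $(b,s)$ choose the
one with least $v$, and put $F_\lambda(b,s)=F'((b-d)/c,s/c)$. The pairs
$(d,c)$ whose tile covers a given point have measure $\log\lambda$. Those
whose tile covers exactly one of two given points have measure bounded in
$\lambda$. So \eqref{couple} holds.

The intensity is affine invariant. Hence $\iint K_tF_\lambda$ is
$H$-self-similar with stationary increments. It has all moments, and thus
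a continuous version. Its increments are a factor of the marked Poisson
process under translation in $d$, which is mixing.
\end{proof}

\begin{proposition}\label{mixing}
The mixing processes form a dense $G_\delta$ subset of $\cZ$.
\end{proposition}

\begin{proof}
By the mean ergodic theorem, $Z$ is ergodic if and only if
\[
\inf_{T>0}\Var\Big(\frac1T\int_0^Tf(S_tZ)\,dt\Big)=0
\]
for each $f(z)=\exp(i\sum_{l\le n}q_lz_{t_l})$ with rational $q_l,t_l$.
These variances are continuous in the law, so ergodicity is a $G_\delta$
condition. By Lemma \ref{dense}, it remains to recall why ergodicity
implies mixing here.

Let $\nu$ be a finite measure of the maximal spectral type of $(S_t)$.
Scaling conjugates $(S_t)$ to $(S_{ct})$, so dilations preserve the
$\nu$-null sets. If $E\subset\RR\setminus\{0\}$ is a Lebesgue null Borel
set, then $\int_0^\infty\nu(cE)\,dc/c=0$ by Fubini's theorem, and hence
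$\nu(E)=0$. In the ergodic case every centered function thus has an
absolutely continuous spectral measure. The Riemann--Lebesgue lemma gives
mixing.
\end{proof}

\heading{Recovery}
Throughout this section $N>2+2/H$; in particular $N\ge5$. For $j\ge2$, let
$\mathcal O_j$ be the set of $Z\in\cZ$ with the following property. There
are $\vare\in(0,2^{-j})$ and an open set $A\subset\cC$ with
$P(Z\in A)>1-2^{-j}$ such that, for $z,z'\in A$ and $m,s\in\RR$, the
inequality
\begin{equation}\label{hyp}
\max_{1\le k\le N}|mk+sz_k-z'_k|\le\vare
\end{equation}
implies
\begin{equation}\label{concl}
|m|+|s-1|+\sup_{|t|\le j}|z_t-z'_t|\le\vare^{1-1/j}.
\end{equation}

\begin{proposition}\label{open}
Each $\mathcal O_j$ is open and dense in $\cZ$.
\end{proposition}

\begin{proof}
Openness holds because $P(Z\in A)$ is lower semicontinuous in the law. For
density we perturb a process $X=W[\lambda,\phi_\iota]$ from Lemma
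\ref{dense}(a), where $\iota$ is a random index with finitely many values.

Put $K=\max(j,N)$. Choose positive integers $D_1,D,L,L'$ and then
$\tau>0$ so that
\begin{equation}\label{const}
\begin{gathered}
D_1\big(H(N-2)-2\big)\ge6N,\qquad HD\ge4D_1+15,\qquad HL\ge j(D+10),\\
(1-H)L'\ge HL,\qquad \big((L+1)(N+1)+L'\big)\tau<2^{-j}.
\end{gathered}
\end{equation}
Let $\La=\lambda^q$, where $q\to\infty$, and set $\vare=\La^{-HL}$.
Constants, including those implied by $O(\cdot)$, may depend on everything
fixed before $\La$. All estimates are for large $\La$.

\smallskip
\emph{Step 1. The perturbation.} Grouping the terms of \eqref{weier} shows
that $X$ has the law of $W[\La,\Phi_\iota]$, where
\[
\Phi_\iota(y)=\sum_{n=0}^{q-1}\lambda^{-nH}\phi_\iota(\lambda^ny),\qquad
\|\Phi_\iota\|_\infty\le C,\qquad \Lip(\Phi_\iota)\le C\La^{1-H}.
\]
From now on $(U_n)$ and $r$ refer to the base $\La$. We take
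$r\in[\La^{-2},\La^{-1}]$ and write $x=U_0\in[0,1)$.

Divide $[0,1)$ into $\La^2$ equal half open cells. A \emph{letter} is a
pair $b=(\iota,I)$, where $I$ is a cell. Attach a number $g_b\in[0,1]$ to
each letter. On the first fraction $1-\tau$ of $I$, let $\Psi_\iota$ be
the constant
\[
\Phi_\iota(\min I)+\La^{-2}g_{(\iota,I)} .
\]
On the rest of $I$, called the \emph{ramp}, interpolate linearly so that
$\Psi_\iota$ is continuous and periodic. Then
\[
\|\Psi_\iota-\Phi_\iota\|_\infty\le C\La^{-1-H},\qquad
\Lip(\Psi_\iota)\le C\La^{1-H}.
\]
Put $Z=W[\La,\Psi_\iota]$. By \eqref{holder},
$|Z_t-W[\La,\Phi_\iota]_t|\le C\La^{H-1}|t|^H$. With
$\gamma=1/\|Z_1\|_2$, it follows that $\gamma Z\to X/\|X_1\|_2$ in $\cZ$,
however the $g_b$ are chosen. We shall find a deterministic choice for
which $\gamma Z\in\mathcal O_j$.

\smallskip
\emph{Step 2. Words.} For an outcome $\omega=(\iota,(U_n),r)$, let
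$a_{n,k}$ be the letter formed by $\iota$ and the cell of
$\{\La^n(x+kr)\}$, for $0\le n\le L$ and $0\le k\le N$. Thus $a_{n,k}$
records $\iota$ and the digits number $n+1$ and $n+2$ of $\{x+kr\}$ in
base $\La$. Call $\omega$ \emph{good} if these letters are all distinct,
none of these points lies on a ramp, and $U_n+\La^nr[-K,K]$ meets no ramp
for $-L'\le n<0$. Goodness does not depend on $g$.

If $n\ne n'$, then $P(a_{n,k}=a_{n',k'})\le2\La^{-2}$, because $x$ is
uniform given $r$. If $n\ge1$ and $k\ne k'$, the equality
$a_{n,k}=a_{n,k'}$ confines $r$ to a set of measure at most $2\La^{-3}$,
while the density of $r$ is at most $\La^2$. The letters $a_{0,k}$ are
always distinct. For $n<0$, the interval above meets a ramp with
probability at most $\tau+2K\La\,\EE r\le\tau+2K/\log\La$. Hence
\begin{equation}\label{good}
P(\omega\hbox{ is not good})\le\big((L+1)(N+1)+L'\big)\tau+o(1).
\end{equation}

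The array $a=(a_{n,k})$ of a good outcome is called a \emph{word}. Given
$g$, it determines the bounded vector $u\in\RR^{N+1}$ with coordinates
\[
u_k=\sum_{n=0}^L\La^{-nH}\Psi_\iota(\La^n(x+kr))
=c_k(a)+\La^{-2}\sum_{n=0}^L\La^{-nH}g_{a_{n,k}},
\]
where $c_k(a)$ does not depend on $g$. Let
$w_\iota(y)=\sum_{n\ge0}\La^{-nH}\Psi_\iota(\La^ny)$. This function is
bounded by $C$, and its $H$-H\"older constant is at most $\La$ by
\eqref{holder}. For a good outcome and $|t|\le K$, the terms of the series
for $r^HZ_t$ with $-L'\le n<0$ vanish. Those with $n<-L'$, and those with
$n>L$, contribute $O(\vare)$. Therefore
\begin{equation}\label{trunc}
\begin{aligned}
r^HZ_t&=w_\iota(x+rt)-w_\iota(x)+O(\vare),&&|t|\le K,\\
r^HZ_k&=u_k-u_0+O(\vare),&&0\le k\le N.
\end{aligned}
\end{equation}

Let $\pi$ be the orthogonal projection of $\RR^{N+1}$ whose kernel is
spanned by $(1,\dots,1)$ and $(0,1,\dots,N)$. Say that words $a,a'$, with
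vectors $u,u'$, \emph{collide} if
\[
|\pi u\wedge\pi u'|\le\La\vare .
\]
Call $a$ \emph{decodable} if
\begin{itemize}
\item[(D1)] every $3\times3$ minor of the matrix with rows $(1,k,u_k)$ has
modulus at least $\La^{-3}$;
\item[(D2)] every word $a'$ colliding with $a$ satisfies
$a'_{n,k}=a_{n,k}$ for all $k$ and all $n\le L-D$.
\end{itemize}

\emph{Step 3. Random coding.} Let the $g_b$ be independent and uniform on
$[0,1]$. We show that each word $a$ is decodable with probability
$1-O(\La^{-1})$, uniformly in $a$. A minor in (D1) that uses row $k$ is
affine in $g_{a_{0,k}}$, with slope at least $\La^{-2}$ in modulus. So (D1)
fails with probability $O(\La^{-1})$.

Let $E$ be the set of letters of $a$; its size does not depend on $\La$.
For another word $a'$, let $n_k$ be the least $n$ with
$a'_{n,k}\notin E$, or $L+1$ if there is none. Let $\ell$ be the second
largest of $n_0,\dots,n_N$, counted with multiplicity. Then
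\begin{equation}\label{count}
\#\{a':\ a'\hbox{ has a given value of }\ell\}\le C\La^{2(L-\ell)+4}.
\end{equation}
To see this, choose two indices $k$ with $n_k\ge\ell$. For each, the
letters with $n<\ell$ can be chosen in $O(1)$ ways and the others in
$O(\La^{L-\ell+2})$ ways. This fixes two of the points $\{x'+kr'\}$ to
within $\La^{-L-2}$. Since $Nr'<1/2$, it fixes all of them modulo one to
within $O(\La^{-L-2})$, which leaves $O(1)$ words.

\smallskip
\emph{Case 1: $\ell\le L-D_1$.} Condition on $(g_b)_{b\in E}$. This fixes
$u$, and we may assume (D1). The letters of $a'$ are distinct, so
$u'_0,\dots,u'_N$ are conditionally independent. Condition further on the
three coordinates with the largest $n_k$. Each of the other $N-2$
coordinates has a density bounded by $\La^{H\ell+2}$.

In a collision, all $4\times4$ minors of the matrix with rows
$(1,k,u_k,u'_k)$ are $O(\La\vare)$. By (D1), this confines each of those
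$N-2$ coordinates to a fixed interval of length $O(\La^4\vare)$. By
\eqref{count} and \eqref{const}, the probability that (D1) holds and some
word of Case 1 collides with $a$ is at most
\[
C\sum_{\ell=0}^{L-D_1}\La^{2(L-\ell)+4}
\big(\La^{6-H(L-\ell)}\big)^{N-2}=O(\La^{-1}).
\]

\emph{Case 2: $\ell>L-D_1$.} There are $O(\La^{2D_1+4})$ such words. Fix
one with $a'_{n_*,k_*}\ne a_{n_*,k_*}$ for some $k_*$ and some
$n_*\le L-D$. Let $f_0,\dots,f_N$ be the images under $\pi$ of the
coordinate vectors. They are pairwise linearly independent, since an
affine sequence with two zeros vanishes. We have
\[
\pi u=\hbox{const}+\La^{-2}\sum_bg_bv_b,\qquad
v_b=\begin{cases}\La^{-nH}f_k,&b=a_{n,k},\\ 0,&b\notin E,\end{cases}
\]
and likewise for $u'$, with vectors $v'_b$. Apart from a factor
$\La^{-4}$, the second order coefficients of the polynomial
$\pi u\wedge\pi u'$ are
\[
v_b\wedge v'_b,\qquad v_b\wedge v'_{d}+v_{d}\wedge v'_b\quad(b\ne d).
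\]
Let $\eta$ be the largest of their norms. We claim that
\begin{equation}\label{coef}
\eta\ge\La^{-Hn_*}/C.
\end{equation}

We may assume that $\eta$ is below a small constant. The coefficients
involving only $a_{0,0}$ and $a_{0,1}$ show that
$v'_{a_{0,k}}=\alpha f_k+O(\eta)$ for $k=0,1$, with the same $\alpha$. The
mixed coefficients then give $f_k\wedge(v'_b-\alpha v_b)=O(\eta)$ for
$k=0,1$ and every $b$. Thus
\[
v'_b=\alpha v_b+O(\eta)\qquad\hbox{for every }b.
\]
For $b=a'_{0,0}$ the left side is $f_0$. This forces $v_b=\La^{-nH}f_0$
for some $n\ge0$, and so $\alpha\ge1-O(\eta)$. For $b=a_{0,0}$ it then
forces $v'_b=\La^{-nH}f_0$ for some $n\ge0$, and so $\alpha\le1+O(\eta)$.
Consequently $v'_b=v_b+O(\eta)$ for every $b$. But for $b=a_{n_*,k_*}$,
the vector $v'_b$ is either $0$ or $\La^{-nH}f_k$ with
$(n,k)\ne(n_*,k_*)$. Its distance from $v_b$ is at least $\La^{-Hn_*}/C$.
This proves \eqref{coef}.

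If a real quadratic polynomial $Q(g)$ has a second order coefficient of
modulus at least $\xi$, then $P(|Q|\le y)\le C(y/\xi)^{1/2}$. Indeed, $Q$
has leading coefficient of modulus at least $\xi$ along a coordinate
vector, or along the sum or the difference of two, and we integrate the
one dimensional bound. Apply this to a suitable coordinate of
$\pi u\wedge\pi u'$. By \eqref{coef}, the words collide with probability
at most $C\La^{(5-HD)/2}\le C\La^{-2D_1-5}$. The sum over the words of
Case 2 that would violate (D2) is again $O(\La^{-1})$.

\smallskip
\emph{Step 4. Conclusion.} By Step 3, \eqref{good} and Fubini's theorem,
we can fix $g$ so that the set $\Omega_0$ of good outcomes with decodable
words has probability greater than $1-2^{-j}$. Let $A$ be the open set of
$z\in\cC$ such that $\sup_{|t|\le K}|z_t-\gamma Z_t(\omega)|<\vare$ for
some $\omega\in\Omega_0$.

Let $z,z'\in A$ correspond to $\omega,\omega'$, and suppose \eqref{hyp}.
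Write $\bfz=(z_0,\dots,z_N)$, and similarly $\bfz'$. Then
\[
|\pi\bfz\wedge\pi\bfz'|=|\pi\bfz\wedge\pi(\bfz'-s\bfz)|\le C|\bfz|\vare .
\]
By \eqref{trunc}, $r^H\pi\bfz=\gamma\pi u+O(\vare)$ and $r^H|\bfz|\le C$,
and the same holds for $z'$. Multiplying by $(rr')^H$ gives
$|\pi u\wedge\pi u'|\le C\vare$, so the two words collide. By (D2),
$\iota=\iota'$ and $|x-x'|+|r-r'|\le C\La^{D-L}$. The first line of
\eqref{trunc} and the bound $r,r'\ge\La^{-2}$ now give
\[
\sup_{|t|\le K}|z_t-z'_t|\le C\La^{D+4}\vare .
\]
With \eqref{hyp}, this yields $|mk+(s-1)z_k|\le C\La^{D+4}\vare$ for
$0\le k\le N$. We have $|\pi\bfz|\ge\La^{-3}/C$ by (D1), and
$|\bfz|\le C\La^2$. Hence $|s-1|\le C\La^{D+7}\vare$, and then
$|m|\le C\La^{D+9}\vare$. Since $\vare^{-1/j}\ge\La^{D+10}$, we obtain
\eqref{concl}.
\end{proof}

We come to the first main result.

\begin{theorem}\label{main}
Let $0<H<1$ and $N>2+2/H$. There is a dense $G_\delta$ subset of $\cZ$
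whose members $Z$ are mixing and have the following properties.

{\rm(i)} There is a Borel map $T:\RR^N\to\RR\times(0,\infty)\times\cC$,
depending on the law of $Z$, such that almost surely
\[
T(\mu\bft+\sigma\bfV)=(\mu,\sigma,Z)
\qquad\hbox{for all }\mu\in\RR,\ \sigma>0.
\]

{\rm(ii)} There is a sequence $\vare_j\to0$ such that
$R_N(Z,\vare_j,\beta)\to0$ for every $\beta<1$.

\noindent In particular, every neighborhood of $B^H$ contains such
processes.
\end{theorem}

\begin{proof}
By Propositions \ref{mixing} and \ref{open} and Baire's theorem, the
mixing members of $\bigcap_j\mathcal O_j$ form a dense $G_\delta$. Let $Z$
be one of them, with corresponding $\vare_j$ and $A_j$. The Borel set
$A_\infty=\liminf A_j$ has probability one by the Borel--Cantelli lemma.

Suppose that $z,z'\in A_\infty$ and $\mu k+\sigma z_k=\mu'k+\sigma'z'_k$
for $1\le k\le N$. Apply \eqref{concl} with $m=(\mu-\mu')/\sigma'$ and
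$s=\sigma/\sigma'$, and let $j\to\infty$. We get
$(\mu,\sigma,z)=(\mu',\sigma',z')$. The observation map is therefore
injective on $\RR\times(0,\infty)\times A_\infty$. By the Lusin--Souslin
theorem its image and its inverse are Borel, which proves (i).

For (ii), given $[\bfY]_{\vare_j}$, choose any
$(\mu',\sigma',z')\in\Theta\times A_j$ that produces the same rounded
data, if one exists, and return $(\mu',\sigma')$. When $Z\in A_j$ one does
exist. Then \eqref{hyp} holds with $m,s$ as above, because $\sigma'\ge1$.
So the error is at most $2\vare_j^{1-1/j}$ with probability at least
$1-2^{-j}$, for every $\theta\in\Theta$.
\end{proof}

\heading{Lower bound}
Now $N\ge1$ is arbitrary. We shall bound the entropy of $[\bfV]_\vare$
from below when $Z$ is near $B^H$. This involves increments of $Z$ whose
separation is arbitrarily large compared with their length. Closeness in
law does not control these directly. The next lemma does so after an
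average over the step of the grid.

\begin{lemma}\label{indep}
Let $Z^i\to B^H$ in $\cZ$ and $R_i\to\infty$. Let $A_i$ be uniform on
$[R_i,2R_i]$ and independent of $Z^i$. Then, for every $n\ge0$ and all
bounded continuous $f_0,\dots,f_n:\cC\to\mathbb C$,
\[
\EE\prod_{k=0}^nf_k(S_{kA_i}Z^i)\longrightarrow\prod_{k=0}^n\EE f_k(B^H).
\]
\end{lemma}

\begin{proof}
The case $n=0$ is clear. Assume the statement for $n-1$, and put
$\zeta_i(a)=\prod_{k=1}^nf_k(S_{ka}Z^i)$. It suffices to prove that
\[
J_i:=\frac1{R_i}\int_{R_i}^{2R_i}\zeta_i(a)\,da
\longrightarrow\prod_{k=1}^n\EE f_k(B^H)\qquad\hbox{in }L^2 .
\]
By multilinearity we may assume $\EE f_l(B^H)=0$ for some $l\ge1$. Fix
$T>0$. Replacing $\zeta_i(a)$ by $T^{-1}\int_0^T\zeta_i(a+u)\,du$ changes
$J_i$ by $O(T/R_i)$. By Jensen's inequality,
\[
\EE|J_i|^2\le\frac1{T^2}\int_0^T\!\!\int_0^T
\EE\big[\zeta_i(A_i+u)\overline{\zeta_i(A_i+v)}\big]\,du\,dv+o(1).
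\]
Let $G_k=(f_k\circ S_{ku})\,\overline{(f_k\circ S_{kv})}$. By
stationarity the integrand equals
$\EE\prod_{k=1}^nG_k(S_{(k-1)A_i}Z^i)$. By induction this tends to
$\prod_{k=1}^n\EE G_k(B^H)$. Since $B^H$ is mixing, $\EE G_l(B^H)\to0$ as
$|u-v|\to\infty$. Let $i\to\infty$ and then $T\to\infty$.
\end{proof}

We write $\Ent$ for Shannon entropy.

\begin{proposition}\label{entropy}
Let $0<d<\min(N,2/H)$. For every $Z$ in some neighborhood of $B^H$ in
$\cZ$,
\[
\liminf_{\vare\to0}\frac{\Ent([\bfV]_\vare)}{\log(1/\vare)}\ge d .
\]
\end{proposition}

\begin{proof}
Fix $\kappa$ with $Hd<\kappa<\min(NH,2)$, and let $M\ge2$ be an integer.
In this proof the constants $C$ depend only on $H,N,\kappa$. Let $(x,r)$
be uniform on $[0,1)\times[1,2)$ and independent of $Z$. By \eqref{class},
\[
\bfV(x,r)=r^{-H}(Z_{x+kr}-Z_x)_{1\le k\le N}
\]
has the law of $\bfV$. Put $\vare_n=M^{-nH}$ and
$Q_n=[\bfV(x,r)]_{\vare_n}$. Let $\cG_n$ be generated by $Z$ and by the
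$M$-adic square of side $M^{-n}$ containing $(x,r)$.

Since $\Ent(Q_n\mid Q_{n+1})\le N\log2$, we have
\begin{align*}
\Ent(Q_{n+1})-\Ent(Q_n)&\ge\Ent(Q_{n+1}\mid Q_n,\cG_n)-C\\
&\ge\Ent(Q_{n+1}\mid\cG_n)-\Ent(Q_n\mid\cG_n)-C .
\end{align*}
The value of $\bfV(\cdot,\cdot)$ at the lower left corner of the square is
$\cG_n$-measurable and lies within $C\vare_n$ of $\bfV(x,r)$ in $L^2$. An
integer vector with bounded second moment has bounded entropy, so
$\Ent(Q_n\mid\cG_n)\le C$. Let $p_n$ be the probability that two copies of
$Q_{n+1}$, conditionally independent given $\cG_n$, coincide. Jensen's
inequality gives $\Ent(Q_{n+1}\mid\cG_n)\ge-\log p_n$. Hence
\begin{equation}\label{increment}
\Ent(Q_{n+1})-\Ent(Q_n)\ge-\log p_n-C .
\end{equation}

For $n\ge1$, write the second copy of $(x,r)$ as
$(x',r')=(x,r)+M^{-n}(s,b)$. The joint density of $(x,r,s,b)$ is at most
one, so
\begin{equation}\label{collision}
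p_n\le\int_{[-1,1]^2}
P\big(|\bfV(x',r')-\bfV(x,r)|_\infty\le\vare_{n+1}\big)\,ds\,db .
\end{equation}
Fix $(s,b)$. The $k$th coordinate of
$r^H(\bfV(x',r')-\bfV(x,r))/\vare_n$ equals $\Delta_k-\Delta_0$, up to an
error $O(M^{-n(1-H)})$ in $L^2$, where
$\Delta_k=(Z_{x'+kr'}-Z_{x+kr})/\vare_n$. By \eqref{class},
\[
(\Delta_k)_{0\le k\le N}\overset d=(Z_{kA+s+kb}-Z_{kA})_{0\le k\le N},
\qquad A=M^nr .
\]
Let $Z\to B^H$ and $n\to\infty$ together, along any sequence. By Lemma
\ref{indep}, this vector converges in law to a vector of independent
centered Gaussian variables $\xi_k$ with variances $|s+kb|^{2H}$. The upper
limit of the integrand in \eqref{collision} is therefore at most
\begin{align*}
P\Big(\max_{1\le k\le N}|\xi_k-\xi_0|\le2M^{-H}\Big)
&\le\prod_{k=1}^N\min\big(1,\,2(M|s+kb|)^{-H}\big)\\
&\le CM^{-\kappa}\prod_{k=1}^N|s+kb|^{-\kappa/N}.
\end{align*}
The last product is integrable on $[-1,1]^2$. In polar coordinates, the
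radial integral converges because $\kappa<2$. The angular one converges
because $\kappa/N<1$ and the lines $s+kb=0$ are distinct.

By Fatou's lemma, $\limsup p_n\le CM^{-\kappa}$ along every such sequence.
So there are a neighborhood of $B^H$ and an $n_0$ such that
$p_n\le2CM^{-\kappa}$ for all $Z$ in the neighborhood and all $n\ge n_0$.
If $M$ was chosen large enough, \eqref{increment} gives
$\Ent(Q_n)\ge(n-n_0)Hd\log M$. Finally,
$\Ent([\bfV]_\vare)\ge\Ent(Q_n)-C$ for $\vare_{n+1}<\vare\le\vare_n$.
\end{proof}

\begin{theorem}\label{lower}
Let $0<H<1$ and $N\ge1$.

{\rm(i)} If $\beta>\max(0,\,N/2-1/H)$, there are $c>0$ and a neighborhood
$\mathcal U$ of $B^H$ in $\cZ$ such that
\[
\liminf_{\vare\to0}R_N(Z,\vare,\beta)\ge c
\qquad\hbox{for all }Z\in\mathcal U .
\]
In particular, if $N<2+2/H$, property {\rm(ii)} of Theorem \ref{main}
fails throughout a neighborhood of $B^H$.

{\rm(ii)} If $\beta>1$, then
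$\liminf_{\vare\to0}R_N(Z,\vare,\beta)\ge1-1/\beta$ for every $Z\in\cZ$.
\end{theorem}

\begin{proof}
Let $\theta$ be independent of $Z$ and uniform on a square grid in
$\Theta$ of mesh $3\vare^\beta$. An estimate within $\vare^\beta$ of
$\theta$ identifies it. With $I$ denoting mutual information, Fano's
inequality gives
\begin{equation}\label{fano}
R_N(Z,\vare,\beta)\ge
1-\frac{I(\theta;[\bfY]_\vare)+\log2}{2\beta\log(1/\vare)-C}.
\end{equation}

(i) Choose $0<d<\min(N,2/H)$ with $N-d<2\beta$, and take $\mathcal U$ from
Proposition \ref{entropy}. Since $\EE|\bfY|^2\le C$, we have
$\Ent([\bfY]_\vare)\le N\log(1/\vare)+C$. Given $\theta$ and
$[\bfY]_\vare$, the vector $[\bfV]_\vare$ has at most $2^N$ possible
values. So $\Ent([\bfY]_\vare\mid\theta)\ge\Ent([\bfV]_\vare)-C$, and
\[
I(\theta;[\bfY]_\vare)\le(N-d+o(1))\log(1/\vare).
\]
By \eqref{fano} we may take $c=1-(N-d)/(2\beta)$. When $N<2+2/H$, this
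applies to some $\beta<1$.

(ii) Given $\bfV$, the vector $[\bfY]_\vare$ takes at most
$C(1+|\bfV|)\vare^{-2}$ values. Since $\theta$ and $\bfV$ are independent,
\[
I(\theta;[\bfY]_\vare)\le\Ent([\bfY]_\vare\mid\bfV)\le2\log(1/\vare)+C ,
\]
and we apply \eqref{fano} again.
\end{proof}

\heading{Values of the threshold}
Theorems \ref{main} and \ref{lower} determine the least $N$ for which
property (ii) of Theorem \ref{main} holds on a dense subset of $\cZ$,
provided $2/H$ is not an integer. This number is $\lfloor2/H\rfloor+3$. If
$2/H$ is an integer, the single value $N=2+2/H$ is undecided. Table 1
covers the Hurst parameters used in the simulations of \cite{hxz}.

\begin{center}
TABLE 1\\
{\sl Recovery with error $\vare^{1-o(1)}$ along a sequence of rounding
precisions}\\[1mm]
\begin{tabular}{lcccc}
\toprule
&$H=0.25$&$H=0.45$&$H=0.55$&$H=0.75$\\
\midrule
Possible for generic noise&$N\ge11$&$N\ge7$&$N\ge6$&$N\ge5$\\
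Impossible near $B^H$&$N\le9$&$N\le6$&$N\le5$&$N\le4$\\
\bottomrule
\end{tabular}
\end{center}

The lower bound concerns rounded data. We do not know whether exact
recovery from unrounded data is generic for some $N\le2+2/H$. Also, the
noises of Theorem \ref{main} come from a category argument, and we give no
algorithm for their estimators.

\begin{thebibliography}{99}\small
\bibitem{adenstedt} Adenstedt, R. K. (1974). On large-sample estimation
for the mean of a stationary random sequence. {\it Ann. Statist.} {\bf 2}.

\bibitem{bgs} Bara\'nski, K., Gutman, Y. and \'Spiewak, A. (2020). A
probabilistic Takens theorem. {\it Nonlinearity} {\bf 33}.

\bibitem{btt} Bertin, K., Torres, S. and Tudor, C. A. Maximum likelihood
estimators and random walks in long memory models. arXiv:0711.0513.

\bibitem{furstenberg} Furstenberg, H. (1977). Ergodic behavior of diagonal
measures and a theorem of Szemer\'edi on arithmetic progressions.
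{\it J. Analyse Math.} {\bf 31}.

\bibitem{ginovyan} Ginovyan, M. S. Asymptotic behavior of the variance of
the BLUE for the mean of stationary processes. arXiv:2604.17705.

\bibitem{hs} Hochman, M. and Shmerkin, P. (2012). Local entropy averages
and projections of fractal measures. {\it Ann. of Math.} {\bf 175}.

\bibitem{hxz} Hu, Y., Xiao, W. and Zhang, W. Exact maximum likelihood
estimator for drift fractional Brownian motion at discrete observation.
arXiv:0904.4186.

\bibitem{kamae} Kamae, T. (1998). Linear expansions, strictly ergodic
homogeneous cocycles and fractals. {\it Israel J. Math.} {\bf 106}.

\bibitem{mrs} Mishura, Y., Ralchenko, K. and Shklyar, S. Maximum
likelihood drift estimation for Gaussian process with stationary
increments. arXiv:1612.00160.

\bibitem{nt} Nourdin, I. and Tran, T. T. D. Statistical inference for
Vasicek-type model driven by Hermite processes. arXiv:1712.05915.

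\bibitem{parthasarathy} Parthasarathy, K. R. (1961). On the category of
ergodic measures. {\it Illinois J. Math.} {\bf 5}.

\bibitem{pt} Pipiras, V. and Taqqu, M. S. (2000). Convergence of the
Weierstrass--Mandelbrot process to fractional Brownian motion.
{\it Fractals} {\bf 8}.

\bibitem{wv} Wu, Y. and Verd\'u, S. (2010). R\'enyi information dimension:
fundamental limits of almost lossless analog compression.
{\it IEEE Trans. Inform. Theory} {\bf 56}.
\end{thebibliography}

\end{document}
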